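# Thompson Sampling through Gaussianized Priors: How Many Random Fourier Features Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process Thompson sampling is commonly implemented by pathwise conditioning: a prior function is built from $k$ random Fourier features and then corrected using the exact kernel. The available regret bounds for approximate samplers require the approximation to improve with the horizon $T$, which leaves open whether this algorithm has vanishing average regret for any fixed $k$. We show that it does for the two standard kernel families, even when $k=1$. For the squared exponential kernel, a single random frequency per round gives Bayesian regret $T^{1/2+o(1)}$, and the exponent $1/2$ is optimal. For every Matérn kernel it gives regret $o(T)$. For a general stationary kernel on a finite decision set, $\tilde O(T)$ frequencies recover the standard bound for exact Thompson sampling. This count is necessary up to logarithmic factors, but it drops to the effective dimension when frequencies are sampled by leverage. None of these guarantees requires inflating the posterior variance. The analysis treats the sampled function as a gaussianized sample, a notion from the theory of sparse sketching, and rests on a new comparison theorem for the expected improvement of such samples.

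## 1 Introduction

In Bayesian optimization, we want to maximize an unknown function $f$ over a compact set $\mathcal X\subset\mathbb R^d$. The function is drawn from a centered Gaussian process with continuous paths and stationary kernel
$$\kappa(x,x')=\int\cos\big(\omega^\top(x-x')\big)\,d\mu(\omega),$$
where $\mu$ is a symmetric probability measure. In round $t$ we choose $x_t\in\mathcal X$ and observe $y_t$, which is $f(x_t)$ plus independent $\mathcal N(0,\lambda)$ noise, with $\lambda\in(0,1]$. The Bayesian regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_{\mathcal X}f-f(x_t)\Big).$$

Thompson sampling draws a function from the posterior and queries its maximizer. On a finite set it satisfies [21]
$$\mathrm{Reg}(T)\lesssim\sqrt{T\gamma_T\log(2|\mathcal X|T)}.\tag{1}$$
Here the information gain $\gamma_T$ is the largest value of $\frac12\log\det(I+K/\lambda)$ over kernel matrices $K$ of $T$ points.

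An exact posterior draw generally costs time cubic in $|\mathcal X|$. The usual substitute, due to Wilson et al. [26, 27], draws a prior function $g$ from $k$ random Fourier features [19] and sets
$$\tilde f(x)=g(x)+c(x)^\top\big(y-g(X)-e\big),\qquad c(x)=(K+\lambda I)^{-1}\kappa(X,x).\tag{2}$$
Here $X$ and $y$ list the past queries and observations, $K=\kappa(X,X)$, and $e\sim\mathcal N(0,\lambda I)$.

In practice $k$ is a fixed number. In contrast, the regret analyses known to us use deterministic feature expansions or additional exploration, and they make the approximation error small by increasing the number of features [12, 17, 24]. There is reason for caution, since even a small constant error in the posterior can give Thompson sampling linear regret [18]. This leads to our question: *does the sampler (2), as it is actually run, have low regret, and how many features does it need?*

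Our starting point is an idea of Dereziński [13], developed for sparse sketching matrices. A *$k$-gaussianized sample* is a normalized sum of $k$ independent random vectors with independent sub-gaussian weights. One conditions on the vectors and controls their empirical covariance by a Bernstein inequality. The sample then has Gaussian-like tails once $k$ exceeds the largest leverage of a summand, up to logarithms, even if its law is far from Gaussian.

The prior function in (2) is such a sample, and the conditional variance of $\tilde f$ can be compared with the *posterior* variance in the same way. Sketching needs upper tail bounds, but exploration also needs lower bounds. We supply these through a comparison theorem for expected improvement (Theorem 5).

This yields the number of features needed to recover (1) for general kernels (Theorem 1), together with a matching lower bound (Theorem 2). For the standard kernels, far fewer features give useful guarantees. For the squared exponential kernel we prove
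$$\text{(Theorem 3)}\qquad \mathrm{Reg}(T)\le T^{1/2+o(1)}\qquad\text{for every }k\ge1.$$
For all Matérn kernels we prove $\mathrm{Reg}(T)=o(T)$, again for every $k\ge 1$ (Theorem 4). To our knowledge, these are the first sublinear regret guarantees for Thompson sampling with a bounded number of random features.

## 2 Main result: Regret of pathwise Thompson sampling

We allow the frequencies to be importance sampled.

**Definition 1 (Pathwise Thompson sampling).** Let $q$ be a probability measure with $\mu\ll q$, and let $w=d\mu/dq$. In each round, draw fresh independent $\omega_1,\dots,\omega_k\sim q$, weights $a_j,a_j'\sim\mathcal N(0,1)$, and $e\sim\mathcal N(0,\lambda I)$. Set
$$g(x)=\frac1{\sqrt k}\sum_{j=1}^k\sqrt{w(\omega_j)}\,\big(a_j\cos\omega_j^\top x+a_j'\sin\omega_j^\top x\big),$$
and query a maximizer of the function $\tilde f$ in (2). The *plain* sampler is the case $q=\mu$.

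Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$ on $\mathcal X$, and give infinite norm to functions outside it. We define the leverage of a frequency as
$$\ell(\omega)=\min\Big\{\|\cos(\omega^\top\cdot)\|_{\mathcal H}^2+\|\sin(\omega^\top\cdot)\|_{\mathcal H}^2,\ \ 5T/\lambda\Big\}.$$

**Theorem 1 (Main result).** *There is an absolute constant $C$ with the following property. Let $\mathcal X$ be finite and let $M^2=\sup_\omega w(\omega)\ell(\omega)$. If $k\ge CM^2\log^3(2|\mathcal X|T)$, then pathwise Thompson sampling satisfies*
$$\mathrm{Reg}(T)\le C\sqrt{T\gamma_T\log(2|\mathcal X|T)}.$$

**Remark 1.** The theorem covers three natural choices of $q$.

1. ***Plain features.*** For every kernel $M^2\le5T/\lambda$, so $\tilde O(T/\lambda)$ frequencies suffice.
2. ***Leverage sampling.*** Taking $dq\propto\ell\,d\mu$ gives $M^2=\int\ell\,d\mu$, which is an effective dimension of the kernel.
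3. ***Flattened Matérn features.*** The Matérn kernel of smoothness $\nu>0$ has spectral density $\mu(\omega)\propto(1+\|\omega\|^2)^{-\nu-d/2}$. Let $\mathcal X$ lie in a fixed cube and take $q(\omega)\propto\min\{1,T\mu(\omega)/\lambda\}$. By Lemma 3, for fixed $\lambda$, using $\tilde O(T^{d/(2\nu+d)})$ frequencies gives regret $\tilde O(T^{(\nu+d)/(2\nu+d)})$. This choice of $q$ does not depend on the data.

For plain features, the nearly linear dependence on $T$ cannot be improved in general.

**Theorem 2 (Lower bound).** *There are absolute constants $c,T_0>0$ such that the following holds whenever $T\ge T_0$, $\lambda\le1/(144\log T)$ and $1\le k\le cT/\lambda$. For some stationary kernel on $\mathbb R^2$ and some set $\mathcal X$ of three points, the plain sampler has*
$$\mathrm{Reg}(T)\ge c\,\sqrt{\lambda T}\,\Big(\frac{T}{\lambda k\log T}\Big)^{1/4}.$$

**Remark 2.** Take $\lambda=1/(144\log T)$. On three points $\gamma_T=O(\log T)$, so (1) is $\tilde O(\sqrt T)$. With $k=T^{1-a}$ plain frequencies, where $0<a\le1$, the regret is $\tilde\Omega(T^{1/2+a/4})$. Hence the number of plain frequencies needed to guarantee $\tilde O(\sqrt{T\gamma_T})$ regret for all stationary kernels is $\tilde\Theta(T)$. As usual for a worst-case bound, the instance depends on $T$, $k$ and $\lambda$.

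## 3 Applications: Squared exponential and Matérn kernels

Here $\mathcal X$ is any compact subset of $[-r,r]^d$ and the sampler is the plain one. Length scales are absorbed into $r$.

### 3.1 One frequency for the squared exponential kernel

Let $\mu=\mathcal N(0,I)$. Given the history, $\tilde f$ belongs to a smooth family with finitely many parameters. So on an infinite domain its law is singular with respect to the posterior, for every $k$. Nevertheless its regret is nearly optimal.

**Theorem 3.** *For the squared exponential kernel there is $C=C(d,r,\lambda)$ such that, for all $k\ge1$ and $T\ge16$:*

*(a) The plain sampler satisfies*
$$\mathrm{Reg}(T)\le C\Big(1+\frac{T^{5/\log\log T}}{k}\Big)\sqrt T\,(\log T)^{5d+3}.$$

*(b) Suppose instead that $f$ is a fixed function with $\|f\|_{\mathcal H}\le B$. Let $m$ be the posterior mean, and query a maximizer of $m+\beta(\tilde f-m)$, where $\beta=B+\sqrt{2\gamma_T+2\log T}$. Then the expected regret is at most $1+B$ times the bound in (a).*

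Every algorithm has Bayesian regret $\Omega(\sqrt T)$ for this kernel on an interval [22], so the exponent in (a) is optimal. Part (b) gives the same conclusion in the frequentist setting of [17, 24], where inflating the variance is customary.

**Proof sketch.** The contribution of a frequency $\omega$ to the sampled perturbation is close to a polynomial in $\omega$ of degree $O(\log T/\log\log T)$. By Gaussian hypercontractivity, its kurtosis is $T^{o(1)}$, although its largest value may be very large. Hence even one frequency reproduces almost the full posterior variance at any given point with probability $T^{-o(1)}$. Polynomial approximation in $x$ then shows that the posterior has only polylogarithmically many distinct directions. These two facts are the inputs to Theorem 5(a). The details are in Appendix C.

### 3.2 One frequency for Matérn kernels

Matérn spectral measures have heavy tails, so hypercontractivity is unavailable. A limiting argument, given in Appendix D, still rules out linear regret.

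**Theorem 4.** *For every Matérn kernel and every fixed $k\ge1$, the plain sampler satisfies $\mathbb E[\max_{\mathcal X}f-f(x_t)]\to0$ as $t\to\infty$. In particular, $\mathrm{Reg}(T)=o(T)$.*

## 4 Key technical result: A comparison theorem for expected improvement

Fix a round and condition on the history. Let $m(x)=c(x)^\top y$ and $\sigma^2(x)$ be the posterior mean and variance. Define
$$G=f-m,\qquad \xi=\tilde f-m,\qquad V=\max_{\mathcal X}m,\qquad b=V-m\ge0.$$
The process $G$ is centered Gaussian. The process $\xi$ is independent of $G$, has the same covariance, and is centered Gaussian given the frequencies $\boldsymbol\omega=(\omega_1,\dots,\omega_k)$.

For a finite set $\mathcal Y\subseteq\mathcal X$, the true and sampled improvements over $V$ are
$$U=\max_{x\in\mathcal Y}\big(G(x)-b(x)\big)_+,\qquad \tilde U=\max_{x\in\mathcal Y}\big(\xi(x)-b(x)\big)_+ .$$

**Lemma 1.** *Let $A=\mathbb E|\xi(x_t)|$. Then $\tilde U\le|\xi(x_t)|$ and $\mathbb E[\max_{\mathcal Y}f-f(x_t)]\le\mathbb EU+A$.*

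*Proof.* The point $x_t$ maximizes $\xi-b$, and $b\ge0$. This gives the first claim. If $x_\circ$ maximizes $m$, the same fact gives
$$0\le b(x_t)\le\xi(x_t)-\xi(x_\circ).\tag{3}$$
Since $\mathbb E\xi(x_\circ)=0$, we get $\mathbb Eb(x_t)\le A$. Finally, $\max_{\mathcal Y}f\le V+U$, and $\mathbb Ef(x_t)=V-\mathbb Eb(x_t)$ by independence. ∎

The term $A$ is governed by the uncertainty at the queried point, whose sum over rounds is controlled by $\gamma_T$. So the task is to bound $\mathbb EU$ by $\mathbb E\tilde U$.

Adjoin a dummy point $\varnothing$ at which $G$, $\xi$ and $b$ vanish. Write
$$v^2(x,x')=\mathrm{Var}\big(G(x)-G(x')\big),\qquad s^2(x,x')=\mathrm{Var}\big(\xi(x)-\xi(x')\mid\boldsymbol\omega\big),$$
and $s(x)=s(x,\varnothing)$. Note that $v(x,\varnothing)=\sigma(x)\in(0,1]$.

**Theorem 5.** *Let $N=|\mathcal Y|$, $z\ge2$ and $\delta=Ne^{-z^2/2}$.*

*(a) Suppose that $\Pr\{s^2(x)\ge(1-z^{-2})\sigma^2(x)\}\ge p$ for every $x\in\mathcal Y$. Suppose also that $J$ of the variables $Z_x=G(x)/\sigma(x)$ form a $z^{-2}$-net of $\{Z_x:x\in\mathcal Y\}$ in $L^2$. Then*
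$$\mathbb EU\le\frac{e^4J}{p}\,\mathbb E\tilde U+\delta.$$

*(b) Let $\varepsilon=1/(2e^2z^2)$ and $\eta\ge0$. Suppose that $\boldsymbol\omega$ satisfies $s^2(x,x')\ge(1-\varepsilon)v^2(x,x')-\eta^2$ for all $x,x'\in\mathcal Y\cup\{\varnothing\}$. Then*
$$\mathbb EU\le2\,\mathbb E[\tilde U\mid\boldsymbol\omega]+2\eta\sqrt{\log(N+1)}+\delta.$$

The proof is in Appendix B. Both parts tolerate a relative shortfall in variance of order $z^{-2}$, which is inverse logarithmic in our applications. This is why the sampler needs neither inflation nor polynomially small error.

**Proof of Theorem 1.** Take $\mathcal Y=\mathcal X$, $z^2=10\log(2NT)$ and $\Lambda=T/\lambda$. Fix a pair $x,x'\in\mathcal X\cup\{\varnothing\}$ and let $u^2=v^2(x,x')+1/\Lambda$.

By identity (4) and Lemma 2(ii) in Appendix A, $s^2(x,x')-v^2(x,x')$ is a centered average of $k$ independent variables. Before centering, each lies in $[0,M^2u^2]$ and has mean at most $u^2$. Bernstein's inequality and the assumption on $k$ give
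$$\Pr\big\{|s^2(x,x')-v^2(x,x')|>\varepsilon u^2\big\}\le2e^{-k\varepsilon^2/(3M^2)}\le2e^{-z^2/2}.$$
Let $\mathcal E$ be the event that no pair has such a deviation. Then $\Pr\{\neg\mathcal E\}\le2N^2(2NT)^{-5}\le1/2$.

On $\mathcal E$, Theorem 5(b) applies with $\eta^2=1/\Lambda\le1/T$. Averaging over $\boldsymbol\omega\in\mathcal E$ and using Lemma 1,
$$\mathbb EU\le4A+2z/\sqrt T+1/T.$$

On $\mathcal E$ we also have $s^2(x)\le2\sigma^2(x)$, because $\sigma^2(x)\ge1/\Lambda$ by Lemma 2(i). Hence $|\xi(x)|\le\sqrt2z\,\sigma(x)$ for all $x$, except with probability $3N^2(2NT)^{-5}$. Since $\mathbb E\max_x\xi(x)^2\le N$, the Cauchy–Schwarz inequality gives
$$A\le\sqrt2z\,\mathbb E\sigma(x_t)+1/T.$$

Insert both bounds into Lemma 1 and sum over rounds. Lemma 2(iii) gives $\sum_t\sigma_t(x_t)\le\sqrt{3T\gamma_T}$. The remaining terms are absorbed because $\gamma_T\ge\frac12\log2$. ∎

## 5 Background and related work

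### 5.1 Approximate sampling in Bayesian optimization

Exact Gaussian process Thompson sampling was analyzed by Russo and Van Roy [21] in the Bayesian setting and by Chowdhury and Gopalan [11] in the frequentist one; see [20] for a recent treatment. Replacing the entire model by random features can underestimate the posterior variance, an effect called variance starvation [9, 17]. Wilson et al. [26, 27] introduced (2) to avoid it. They bounded the approximation error of the sampler but not its regret.

The closest regret bounds are those of Mutný and Krause [17] and Vakili et al. [24]. The former use deterministic quadrature features for the squared exponential kernel. The latter analyze a pathwise sampler whose prior is a truncated Mercer expansion, and they also allow inducing points, which we do not consider. Both inflate the variance, and both need a feature count that grows with $T$. For the squared exponential kernel it is a power of $\log T$ with exponent proportional to $d$. Dai et al. [12] use random features in federated Thompson sampling, with error terms that vanish as $k\to\infty$.

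All three analyses charge the approximation error to the regret. Theorems 3 and 4 apply when that error does not tend to zero.

### 5.2 Sources of the techniques

The view of $g$ as a gaussianized sample comes from [13]. So do the conditioning on a Bernstein event and the use of leverage sampling to reduce the number of summands. We reuse that method rather than the theorems of [13], which concern upper tails. Leverage functions for Fourier features are due to Bach [7] and Avron et al. [6]. The first two counts in Remark 1 parallel their counts for quadrature and ridge regression.

Lower bounding the probability of an optimistic sample is the method of Agrawal and Goyal [4, 5] and Abeille and Lazaric [2]. Theorem 3(b) follows it once the moment bounds are available. The conditioning step in Theorem 5(b) is adapted from the anti-concentration argument of Chernozhukov, Chetverikov and Kato [10]. Our covering bound combines Dudley's random sampling argument [14] with Warren's theorem [25]. Limits of posteriors were used to prove consistency of other sequential designs in [8].

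## 6 Conclusions and open questions

Pathwise Thompson sampling has vanishing average regret with any number of random features for the squared exponential and Matérn kernels. For the former it attains the optimal regret exponent. For general stationary kernels, nearly $T$ plain features are necessary and sufficient to match the standard bound for exact sampling, and leverage sampling reduces this to an effective dimension.

Our results assume fresh frequencies in each round and exact maximization of the sample. Theorem 3 is a statement about large $T$ in fixed dimension, and we have not optimized its lower-order factors. Theorem 4 gives no rate.

**Open question.** For a Matérn kernel and a fixed number of plain frequencies, is the regret $O(T^{1-a})$ for some $a>0$, and what is the best exponent?

## Appendix A. Notation and preliminaries for the proofs

**Notation.** We write $\Lambda=T/\lambda$, and add a subscript $t$ when the round matters. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. The hazard rate satisfies $\varphi(a)/\bar\Phi(a)\le1+a_+$. Consequently, for $z\ge2$,
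$$\bar\Phi(a)\le e^2\,\bar\Phi(a+1/z)\qquad\text{whenever }a\le z.\tag{$*$}$$

**Cited results.** Besides the inequalities of Bernstein and Cantelli and Dudley's entropy bound [16], we use the following.

- *Sudakov–Fernique inequality* [3]. If Gaussian vectors $W,W'$ have equal means and $\mathrm{Var}(W_i-W_j)\le\mathrm{Var}(W_i'-W_j')$ for all $i,j$, then $\mathbb E\max_iW_i\le\mathbb E\max_iW_i'$.
- *Hypercontractivity* [15]. A polynomial $P$ of degree at most $L$ in standard Gaussian variables satisfies $\|P\|_4\le3^{L/2}\|P\|_2$. The complex case follows by applying this to the real and imaginary parts.
- *Warren's theorem* [25]. For $n\ge d$, any $n$ polynomials of degree at most $L$ on $\mathbb R^d$ realize at most $(4eLn/d)^d$ sign patterns in $\{\pm1\}^n$.
- *Confidence bound* [1]. If $\|f\|_{\mathcal H}\le B$ and the noise is $\mathcal N(0,\lambda)$, then with probability at least $1-1/T$ we have $|f-m_t|\le(B+\sqrt{2\gamma_T+2\log T})\,\sigma_t$ on $\mathcal X$ for all $t\le T$.
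- *Information gain* [23]. For the squared exponential kernel on a cube and fixed $\lambda$, $\gamma_T=O(\log^{d+1}T)$.

**Variance identities.** Define
$$\psi_x(\omega)=e^{i\omega^\top x}-\sum_{j<t}c_j(x)e^{i\omega^\top x_j},$$
with $\psi_\varnothing=0$ and $c(\varnothing)=0$. Since $\xi=g-c^\top(g(X)+e)$, expanding the squares gives
$$\begin{aligned}
s^2(x,x')&=\frac1k\sum_{j=1}^kw(\omega_j)\,|\psi_x-\psi_{x'}|^2(\omega_j)+\lambda\|c(x)-c(x')\|^2,\\
v^2(x,x')&=\int|\psi_x-\psi_{x'}|^2\,d\mu+\lambda\|c(x)-c(x')\|^2=\mathbb E\,s^2(x,x').
\end{aligned}\tag{4}$$

**Lemma 2.** *For any queries and any $t\le T$:*

*(i) $\sigma^2(x)\ge1/\Lambda$ and $1+\|c(x)\|_1\le2\sqrt\Lambda\,\sigma(x)$ for all $x\in\mathcal X$.*

*(ii) $|\psi_x-\psi_{x'}|^2(\omega)\le\ell(\omega)\big(v^2(x,x')+1/\Lambda\big)$ for all $x,x'\in\mathcal X\cup\{\varnothing\}$.*

*(iii) $\sum_{t\le T}\sigma_t^2(x_t)\le3\gamma_T$.*

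*Proof.* (i) By the triangle inequality, Cauchy–Schwarz and (4),
$$1\le\|\psi_x\|_{L^2(\mu)}+\sqrt{t-1}\,\|c(x)\|\le\sqrt{1+(t-1)/\lambda}\;\sigma(x)\le\sqrt\Lambda\,\sigma(x).$$
Also $\|c(x)\|_1\le\sqrt T\|c(x)\|\le\sqrt\Lambda\,\sigma(x)$.

(ii) Write $v=v(x,x')$. First,
$$|\psi_x-\psi_{x'}|\le2+\sqrt\Lambda\,v\le\sqrt{5\Lambda(v^2+1/\Lambda)}.$$
Second, $(\psi_x-\psi_{x'})(\omega)$ is obtained by applying a real linear combination of point evaluations to $e^{i\omega^\top\cdot}$. As a functional on $\mathcal H$, this combination has squared norm $\int|\psi_x-\psi_{x'}|^2d\mu\le v^2$. Applying it to the cosine and the sine gives the other term in the definition of $\ell$.

(iii) For $a\in[0,1]$ we have $a\le\log(1+a/\lambda)/\log2$. Moreover, $\sum_t\log(1+\sigma_t^2(x_t)/\lambda)=\log\det(I+K/\lambda)\le2\gamma_T$, where $K$ is the kernel matrix of all $T$ queries. ∎

The next lemma collects standard estimates for Matérn kernels.

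**Lemma 3.** *For a Matérn kernel on $\mathcal X\subseteq[-r,r]^d$, there is $C=C(\nu,d,r)$ such that*
$$\|\cos(\omega^\top\cdot)\|_{\mathcal H}^2+\|\sin(\omega^\top\cdot)\|_{\mathcal H}^2\le C/\mu(\omega).$$
*Moreover, both $\gamma_T$ and the value of $M^2$ in Remark 1(3) are at most $C\Lambda^{d/(2\nu+d)}$.*

*Proof.* Let $\chi$ be smooth, compactly supported and equal to one on the cube. Extend the cosine and sine from $\mathcal X$ by multiplying them by $\chi$. The sum of their squared norms is at most a constant times
$$\int|\hat\chi(\zeta-\omega)|^2(1+\|\zeta\|^2)^{\nu+d/2}\,d\zeta.$$
The first claim follows from $1+\|\zeta\|^2\le2(1+\|\omega\|^2)(1+\|\zeta-\omega\|^2)$ and the rapid decay of $\hat\chi$.

Let $I(u)=\int\min\{1,u\mu(\omega)\}\,d\omega$. Since $\mu(\omega)\le C\|\omega\|^{-2\nu-d}$, we have $I(u)\le Cu^{d/(2\nu+d)}$ for all $u>0$. For the flattened proposal, the first claim gives $w\ell\le C\,I(\Lambda)$.

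Finally, write the kernel matrix of $T$ points as the $\mu$-average of the outer products of the cosine and sine vectors. For $h\in\mathcal H$ and $u>0$,
$$h(X)^\top(K+uI)^{-1}h(X)\le\min\big\{\|h\|_{\mathcal H}^2,\ \|h(X)\|^2/u\big\}.$$
Thus $\mathrm{tr}\,K(K+uI)^{-1}\le C(T/u)^{d/(2\nu+d)}$. The bound on $\gamma_T$ follows from
$$\log\det(I+K/\lambda)=\int_\lambda^\infty\mathrm{tr}\,K(K+uI)^{-1}\,\frac{du}u.\qquad∎$$

## Appendix B. Comparison theorem: Proof of Theorem 5

**Part (a).** Fix $u>0$ and let
$$\theta=\min_{x\in\mathcal Y}\frac{b(x)+u}{\sigma(x)}\ge u.$$
If $U>u$, then $\max_xZ_x>\theta$. So when $\theta>z$, we have $\Pr\{U>u\}\le N\bar\Phi(\max\{z,u\})$.

Now suppose $\theta\le z$. Each $Z_x$ exceeds its nearest net point by more than $1/z$ with probability at most $\bar\Phi(z)$. Hence
$$\Pr\{U>u\}\le J\,\bar\Phi(\theta-1/z)+N\bar\Phi(z).$$
Conditional Gaussianity of $\xi$ at the point attaining $\theta$ gives
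$$\Pr\{\tilde U>u\}\ge p\,\bar\Phi\big(\theta/\sqrt{1-z^{-2}}\big)\ge p\,\bar\Phi(\theta+1/z).$$
Applying $(*)$ twice, we conclude that for every $u>0$,
$$\Pr\{U>u\}\le\frac{e^4J}p\Pr\{\tilde U>u\}+N\bar\Phi(\max\{z,u\}).$$
Integrate over $u$. The last term integrates to $N\varphi(z)\le\delta$.

**Part (b).** Let $\hat x$ maximize $G-b$ over $\mathcal Y\cup\{\varnothing\}$, so that $U=G(\hat x)-b(\hat x)$. We first show that
$$\mathbb E\,\sigma(\hat x)\le e^2z\,\mathbb EU+N\bar\Phi(z),\tag{5}$$
where $\sigma(\varnothing)=0$.

For $a\in(0,1]$, let
$$Y_a=\max_{x\in\mathcal Y:\ \sigma(x)\ge a}\Big(Z_x-\frac{b(x)}{\sigma(x)}\Big),$$
with $Y_a=-\infty$ if no point qualifies. Then $\sigma(\hat x)\ge a$ implies $Y_a\ge0$, and $Y_a\ge1/z$ implies $U\ge a/z$.

Order $\mathcal Y$ arbitrarily. Let $E_x$ be the event that $Y_a\ge0$ and $x$ is the first point attaining this maximum. Condition on the residuals $Z_{x'}-\mathbb E[Z_xZ_{x'}]Z_x$ for all $x'$, which are independent of $Z_x$. Every correlation is at most one, so increasing $Z_x$ preserves $E_x$. Thus $E_x$ says that $Z_x$ lies in a right half-line, whose endpoint $\theta\in[b(x)/\sigma(x),\infty]$ is determined by the residuals.

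If $Z_x>\theta+1/z$, then $E_x$ holds and $Y_a\ge1/z$. By $(*)$, for every value of $\theta$,
$$\bar\Phi(\theta)\le e^2\bar\Phi(\theta+1/z)+\bar\Phi(z).$$
Averaging over the residuals and summing over the disjoint events $E_x$ gives
$$\Pr\{\sigma(\hat x)\ge a\}\le\Pr\{Y_a\ge0\}\le e^2\Pr\{U\ge a/z\}+N\bar\Phi(z).$$
Integrating over $a\in(0,1]$ proves (5).

Next, $G(\hat x)\le z\sigma(\hat x)+\sum_xZ_x\mathbf 1\{Z_x>z\}$. Together with (5) and $z\bar\Phi(z)\le\varphi(z)$, this gives
$$\mathbb E\,G(\hat x)\le e^2z^2\,\mathbb EU+2N\varphi(z).$$
Let $F=\mathbb E\max\big((1-\varepsilon)G-b\big)$, with the maximum over $\mathcal Y\cup\{\varnothing\}$. Evaluating at $\hat x$,
$$F\ge\mathbb EU-\varepsilon\,\mathbb EG(\hat x)\ge\tfrac12\mathbb EU-\tfrac12\delta.$$

Finally, fix $\boldsymbol\omega$ and add an independent $\mathcal N(0,\eta^2/2)$ variable to each of the $N+1$ coordinates of $\xi-b$. The increments then have variance $s^2+\eta^2\ge(1-\varepsilon)^2v^2$. The Sudakov–Fernique inequality gives
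$$F\le\mathbb E[\tilde U\mid\boldsymbol\omega]+\eta\sqrt{\log(N+1)}.$$
Combining the last two displays completes the proof. ∎

## Appendix C. Squared exponential kernel: Proof of Theorem 3

Constants in this section may depend on $d,r,\lambda$. By enlarging $C$, we may assume that $T$ is large. Set
$$L=\lceil2.2\log T/\log\log T\rceil,\qquad D=(L+1)^d,\qquad Q=9^{L+2}.$$
Then $Q\le CT^{5/\log\log T}$.

A standard normal variable has moment of order $4a$ equal to $(4a-1)!!\le(2a)^{2a}$. Using $a^a\le e^aa!$, we get $\|\omega^\alpha\|_4\le3^{|\alpha|}\sqrt{\alpha!}$ for each multi-index $\alpha$. By Cauchy–Schwarz, $\sum_{|\alpha|=j}(\alpha!)^{-1/2}\le d^j/\sqrt{j!}$. Therefore
$$\tau:=\sum_{|\alpha|>L}\frac{r^{|\alpha|}\|\omega^\alpha\|_4}{\alpha!}\le\sum_{j>L}\frac{(3rd)^j}{\sqrt{j!}}=T^{-1.1+o(1)}\le\frac1\Lambda.\tag{6}$$

**Lemma 4.** *For every history with $t\le T$ and every $k\ge1$:*

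*(i) $\Pr\{s^2(x)\ge(1-a)\sigma^2(x)\}\ge\big(1+Q/(ka^2)\big)^{-1}$ for all $x\in\mathcal X$ and $a\in(0,1)$.*

*(ii) $\mathbb E\sup_{x\in\mathcal X}\xi(x)^2/\sigma^2(x)\le9D$.*

*(iii) For $8\Lambda^{-1/2}\le\rho\le1$, every $\rho$-separated subset of $\{Z_x:x\in\mathcal X\}$ in $L^2$ has at most $(160L/\rho)^{2d}$ elements.*

*Proof.* (i) Replace each exponential in $\psi_x$ by its Taylor polynomial of degree $L$, and call the result $P$. By (6) and Lemma 2(i),
$$\|\psi_x-P\|_4\le(1+\|c(x)\|_1)\,\tau\le\sigma(x).$$
Hence $\|P\|_2\le2\sigma(x)$, and hypercontractivity gives $\|\psi_x\|_4\le3^{L/2+1}\sigma(x)$. By (4), the variable $s^2(x)$ has mean $\sigma^2(x)$ and variance at most $Q\sigma^4(x)/k$. Cantelli's inequality gives the claim.

(ii) The functions $g$, $c$ and $\xi$ are entire. Denote their Taylor coefficients at zero by $g_\alpha$, $c_\alpha$ and $\xi_\alpha$. Then
$$\xi_\alpha=g_\alpha-c_\alpha^\top(g(X)+e),\qquad c_\alpha=(K+\lambda I)^{-1}\mathbb E[g_\alpha\,g(X)].$$
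The vector $g(X)+e$ has covariance $K+\lambda I$, so $\xi_\alpha$ is the residual of an orthogonal projection of $g_\alpha$. Thus
$$\|\xi_\alpha\|_2\le\|g_\alpha\|_2=\|\omega^\alpha\|_2/\alpha!.$$
Let $\xi^L(x)=\sum_{|\alpha|\le L}\xi_\alpha x^\alpha$. By (6) and Lemma 2(i),
$$\Big\|\sup_{\mathcal X}|\xi-\xi^L|\Big\|_2\le\tau\le\Lambda^{-1/2}\min_{\mathcal X}\sigma.\tag{7}$$

Let the entries of a random vector $\zeta$ form an orthonormal basis of the span of $\{\xi_\alpha:|\alpha|\le L\}$ in $L^2$. There are at most $D$ entries. We can write $\xi^L(x)=\Pi(x)^\top\zeta$, where $\Pi$ is a deterministic polynomial map of degree at most $L$. By (7), $\|\Pi(x)\|=\|\xi^L(x)\|_2\le2\sigma(x)$. Hence $|\xi^L(x)|\le2\sigma(x)\|\zeta\|$ for all $x$ at once, and
$$\Big\|\sup_{\mathcal X}|\xi|/\sigma\Big\|_2\le2\sqrt D+1\le3\sqrt D.$$

(iii) The processes $G$ and $\xi$ have the same covariance, so we may measure distances between the variables $\xi(x)/\sigma(x)$ instead. By (7), each is within $2\Lambda^{-1/2}\le\rho/4$ of $\xi^L(x)/\|\Pi(x)\|$. So $J$ separated points give $J$ nonzero vectors $\Pi(x)$ with pairwise angles at least $\rho/2$.

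A uniformly random hyperplane through the origin separates a given pair with probability at least $\rho/(2\pi)$. By a union bound, there are $n=\lceil(4\pi/\rho)\log J\rceil+d$ hyperplanes that separate all pairs and contain none of the vectors. Composing their normals with $\Pi$ gives $n$ polynomials on $\mathbb R^d$ with at least $J$ sign patterns.

Put $u=J^{1/d}$. Warren's theorem and $\log u\le\sqrt u$ give
$$u\le4eL\Big(\frac{4\pi}\rho\log u+2\Big)\le\frac{160L}\rho\sqrt u.\qquad∎$$

By Lemma 4(ii), Cauchy–Schwarz and Lemma 2(iii), under any rule for choosing the queries,
$$\sum_{t\le T}\mathbb E|\xi_t(x_t)|\le3\sqrt D\sum_{t\le T}\sqrt{\mathbb E\sigma_t^2(x_t)}\le3\sqrt{3DT\gamma_T}\le C\sqrt T(\log T)^{d+1/2}.\tag{8}$$

**Proof of part (a).** Let $\mathcal Y$ be a $1/T$-net of $\mathcal X$ with $N\le(CT)^d$ points. The supremum of $\|\nabla f\|$ over the cube has finite expectation, so
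$$\mathbb E\big[\max_{\mathcal X}f-\max_{\mathcal Y}f\big]\le C/T.$$
Take $z^2=10\log(2NT)=O(\log T)$. A maximal separated set is a net. So Lemma 4(i) and (iii), with $a=\rho=z^{-2}$, show that Theorem 5(a) applies in every round with
$$1/p\le1+z^4Q/k,\qquad J\le(160Lz^2)^{2d}\le C(\log T)^{4d}.$$
By Lemma 1, the expected regret in round $t$ is at most
$$(1+e^4J/p)\,\mathbb E|\xi_t(x_t)|+C/T.$$
Summing over $t$ with (8) proves the claim.

**Proof of part (b).** Since $|f|\le B$, rounds in which the confidence bound fails contribute at most $2B$ to the expected regret. Condition on a history for which $|f-m|\le\beta\sigma$, and let $x^*$ maximize $f$.

On the event $\xi(x^*)\ge\sigma(x^*)$,
$$f(x^*)\le m(x^*)+\beta\xi(x^*)\le m(x_t)+\beta\xi(x_t)\le V+\beta|\xi(x_t)|.$$
By Lemma 4(i) with $a=1/2$, this event has probability at least $p'=\bar\Phi(\sqrt2)/(1+4Q/k)$. Therefore
$$f(x^*)-V\le\frac{\beta}{p'}\,\mathbb E|\xi(x_t)|.$$
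As in (3), we also have
$$\mathbb E[V-f(x_t)]\le\beta\,\mathbb E|\xi(x_t)|+\beta\,\mathbb E\sigma(x_t).$$
Add the two bounds and sum over rounds, using (8), Lemma 2(iii) and $\beta\le C(1+B)(\log T)^{(d+1)/2}$. ∎

## Appendix D. Matérn kernels: Proof of Theorem 4

Let $\mathcal F_t$ be the history before round $t$, and let $x_{\circ,t}$ maximize $m_t$.

**Step 1: $\sigma_t(x_t)\to0$ along every run.** Suppose $\sigma_t(x_t)>\eta$ in $n$ rounds. Discarding the other observations can only increase these variances, so Lemma 2(iii) gives $n\eta^2\le3\gamma_n$. Since $\gamma_n=o(n)$ by Lemma 3, the number $n$ is bounded.

**Step 2: $\xi_t(x_t)\to0$ in probability.** As in the proof of Lemma 2(ii),
$$|g_t(x)-c_t(x)^\top g_t(X)|\le\|g_t\|_{\mathcal H}\,\sigma_t(x).$$
The norm $\|g_t\|_{\mathcal H}$ is finite by Lemma 3, and its law does not depend on $t$. By Step 1, this part of $\xi_t(x_t)$ tends to zero in probability.

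The remaining part, $c_t(x)^\top e$, is a Gaussian process given $\mathcal F_t$. By (4), its standard deviation is at most $\sigma_t(x)$. The standard deviations of its increments are at most
$$v(x,x')\le\sqrt{2-2\kappa(x,x')}\le C\|x-x'\|^{\min\{\nu,1\}/2}.$$
For $\eta\le1$, Dudley's entropy bound therefore gives
$$\mathbb E\Big[\sup_{x:\,\sigma_t(x)\le\eta}|c_t(x)^\top e|\ \Big|\ \mathcal F_t\Big]\le C\eta\sqrt{\log(2/\eta)},$$
uniformly over rounds and histories. Use Step 1 and let $\eta\to0$.

**Step 3: $V_t-f(x_t)\to0$ in probability.** By (3), $\xi_t(x_{\circ,t})\le\xi_t(x_t)$. The left side has a symmetric distribution, so it also tends to zero in probability. Applying (3) again gives $V_t-m_t(x_t)\to0$ in probability. Finally,
$$\mathbb E\big(f(x_t)-m_t(x_t)\big)^2=\mathbb E\sigma_t^2(x_t)\to0.$$

**Step 4: $\sigma_t(x)\to0$ almost surely, for each fixed $x$.** Fix a run, and regard $L^2(\mu;\mathbb C)\oplus\ell^2$ as a real Hilbert space. Let $\mathbf 1_j$ be the $j$th basis vector of $\ell^2$.

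The vector $(\psi_{x,t},\sqrt\lambda\,c_t(x))$ is the residual of $(e^{i\omega^\top x},0)$ after projection onto the span of the vectors $(e^{i\omega^\top x_j},-\sqrt\lambda\,\mathbf 1_j)$ with $j<t$. These spans increase with $t$, so the residuals converge. By (4), $s_t^2(x)$, viewed as a function of the $k$ frequencies, converges in $L^1(\mu^{\otimes k})$ to a limit $s_\infty^2$. The mean of this limit is $\lim_t\sigma_t^2(x)$.

The quantity $W=1+\sup_tb_t(x)$ is almost surely finite, because $b_t(x)$ is bounded by the nonnegative martingale $2\,\mathbb E[\|f\|_\infty\mid\mathcal F_t]$. Since $\xi_t(x)-b_t(x)\le|\xi_t(x_t)|$,
$$\Pr\{|\xi_t(x_t)|\ge1\mid\mathcal F_t\}\ge\int\bar\Phi\Big(\frac W{s_t(x)}\Big)d\mu^{\otimes k}\ \longrightarrow\ \int\bar\Phi\Big(\frac W{s_\infty}\Big)d\mu^{\otimes k}.$$
The limit is positive on every run with $\lim_t\sigma_t(x)>0$. By Step 2 and Fatou's lemma, such runs have probability zero.

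**Conclusion.** Step 4 gives $m_t(x)\to f(x)$ in $L^2$ for each $x$. For every finite $\mathcal Y\subseteq\mathcal X$,
$$\max_{\mathcal X}f-V_t\le\Big(\max_{\mathcal X}f-\max_{\mathcal Y}f\Big)+\max_{\mathcal Y}|f-m_t|.$$
Let $t\to\infty$, and then take finer sets $\mathcal Y$. By continuity of $f$, we get $\mathbb E(\max_{\mathcal X}f-V_t)_+\to0$. Together with Step 3, this shows that the regret in round $t$ tends to zero in probability. It is dominated by the integrable variable $2\|f\|_\infty$, so its expectation also tends to zero. ∎

## Appendix E. Lower bound: Proof of Theorem 2

In our instance, the best point looks slightly suboptimal unless a rare frequency is drawn.

**The instance.** Let $z^2=4\log T$ and
$$\Delta=\Big(\frac{c_2\lambda}{Tkz^2}\Big)^{1/4},$$
where $c_2\le1$ is an absolute constant chosen below. For suitable $c$ and $T_0$, we have $z\ge2$, $\Delta z<1/192$ and $k\Delta^2\le1/2$.

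Let $\mu$ put total mass $1-\Delta^2$ on $\pm(1,0)$ and total mass $\Delta^2$ on $\pm(0,1)$. Call a round *ordinary* if all $k$ frequencies equal $\pm(1,0)$, and *rare* otherwise. The three points are
$$u_0=(0,0),\qquad u_1=(-\pi/2,0),\qquad u_2=(\Delta,\pi).$$
For a function $h$, write $h_i=h(u_i)$ and define
$$R(h)=h_2-h_0\cos\Delta+h_1\sin\Delta.$$
Then
$$h_2-h_0=R(h)-(1-\cos\Delta)h_0-h_1\sin\Delta.\tag{9}$$

The functional $R$ annihilates $\cos x^{(1)}$, $\sin x^{(1)}$ and $\sin x^{(2)}$, while $R(\cos x^{(2)})\in[-2,-1]$. Hence $|R(\kappa(u_i,\cdot))|\le2\Delta^2$ for each $i$, and $R(g)=0$ in ordinary rounds. By (9),
$$\tilde f_0,\tilde f_1\ge\tfrac12\ \text{ and }\ |R(\tilde f)|<\Delta/4\quad\Longrightarrow\quad\tilde f_2<\tilde f_0.\tag{10}$$

**A start of constant probability.** On $\mathcal X$ we have
$$f=\alpha_1\cos x^{(1)}+\alpha_2\sin x^{(1)}+\alpha_3\cos x^{(2)},$$
with independent centered Gaussian coefficients of variances $1-\Delta^2$, $1-\Delta^2$ and $\Delta^2$. The event
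$$\mathcal A=\big\{f_0\in[2,3],\ f_1\in[1,2],\ \alpha_3\in[-5\Delta,-4\Delta]\big\}$$
has probability bounded below by an absolute constant. On $\mathcal A$ we have $R(f)\ge4\Delta$. So (9) gives $f_2\ge f_0+\Delta\ge f_1+\Delta$.

Given $\mathcal A$, the following events occur together with probability bounded below by an absolute constant.

- Round 1 is ordinary, with $|g_0|\le1$ and $g_1\ge3$. Then $g_2\le1$, so $x_1=u_1$.
- The first observation noise has absolute value at most $1/8$, and round 2 is ordinary with $|e|\le1/8$, $g_1\in[1,2]$ and $g_0\in[5,6]$.

In round 2 we then have $\tilde f=g+\theta\kappa(u_1,\cdot)$, where $\theta=(y_1-e-g_1)/(1+\lambda)$ satisfies $|\theta|\le5/4$. It follows that
$$\tilde f_1\in[3/4,9/4],\qquad\tilde f_0\ge4,\qquad|R(\tilde f)|\le\tfrac52\Delta^2.$$
By (10), $x_2=u_0$. Thus the event $\mathcal S=\mathcal A\cap\{x_1=u_1,\ x_2=u_0\}$ has probability at least some absolute constant $c_1>0$, which does not depend on $c_2$.

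**A regularity event.** Let $n_i$ be the number of previous queries of $u_i$. In an ordinary round, (4) gives $s^2(x)\le\sigma^2(x)/(1-\Delta^2)\le2\sigma^2(x)$. Let $\mathcal G$ be the event that all of the following hold up to time $T$.

- In each round, $|f_i-m(u_i)|\le z\sigma(u_i)$ for all $i$.
- In each ordinary round, $|\xi(u_i)|\le2z\sigma(u_i)$ and $|g_i|\le z$ for all $i$.
- For each $n$, the sum of the first $n$ observation noises at $u_2$ has absolute value at most $z\sqrt{\lambda n}$.
- In each round, $\big|\sum_{j:\,x_j=u_2}e_j\big|\le z\sqrt{\lambda n_2}$.

These are at most $11T$ Gaussian tail bounds, and each fails with probability at most $T^{-2}$. So $\Pr\{\neg\mathcal G\}\le c_1/3$ for $T\ge T_0$.

**Ordinary rounds miss the optimum.** Work on $\mathcal S\cap\mathcal G$, in an ordinary round $t\ge3$. Since $\sigma^2(u_i)\le\lambda/n_i$,
$$|\tilde f_i-f_i|\le3z\sqrt{\lambda/n_i}.$$
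For $i=0,1$ this is at most $1/2$, by the assumption on $\lambda$. Hence $\tilde f_0,\tilde f_1\in[\frac12,\frac72]$.

Write
$$\tilde f=g+\sum_{j<t}\theta_j\kappa(x_j,\cdot),\qquad\theta=(K+\lambda I)^{-1}(y-g(X)-e),$$
and let $\Theta_i=\sum_{j:\,x_j=u_i}\theta_j$. The identity $\lambda\theta_j=y_j-e_j-\tilde f(x_j)$ and the bounds in $\mathcal G$ give
$$|\Theta_2|\le5z\sqrt{n_2/\lambda}.$$
For $i=0,1$ we have $\tilde f_i-g_i=\sum_l\kappa(u_i,u_l)\Theta_l$ and $|\tilde f_i-g_i|\le3z$. Since $\kappa(u_0,u_1)=\Delta^2\le1/2$, these two equations imply
$$|\Theta_0|+|\Theta_1|\le12z+4|\Theta_2|.$$
Consequently,
$$|R(\tilde f)|\le2\Delta^2\sum_i|\Theta_i|\le24\Delta^2z+50\Delta^2z\sqrt{n_2/\lambda}.$$
This is less than $\Delta/4$ whenever
$$n_2\le n^*:=\frac{\lambda}{(400\Delta z)^2}.$$
In that case (10) shows that $u_2$ is not queried.

**Conclusion.** The expected number of rare rounds is at most $Tk\Delta^2=400^2c_2n^*$. Choose $c_2=c_1/(3\cdot400^2)$. By Markov's inequality, there are at most $n^*$ rare rounds, except with probability $c_1/3$.

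With probability at least $c_1/3$, this event holds together with $\mathcal S$ and $\mathcal G$. By induction on $t$, the point $u_2$ is then queried only in rare rounds, and so at most $n^*$ times. For a small enough constant $c$, the assumption $k\le cT/\lambda$ gives
$$n^*=\frac1{400^2}\sqrt{\frac{\lambda Tk}{c_2z^2}}\le\frac T2.$$
Every other query has regret at least $\Delta$. Therefore $\mathrm{Reg}(T)\ge c_1T\Delta/6$, which is the claimed bound. ∎
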